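# The Communication Cost of Exactly Optimal Private Estimation at Low Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many outputs an $\epsilon$-locally differentially private mechanism needs in order to estimate a distribution on $v$ symbols with exactly the optimal asymptotic $\ell_u^u$ risk, $1\le u\le2$. All clients use the same mechanism, and there is no shared randomness. Park, Nam and Lee attained the minimum of $v$ outputs whenever a suitable symmetric block design exists, and the best published general bound known to us is about $v^2/2$. We treat low privacy, below the threshold $e^\epsilon\approx v/\sqrt2$ at which randomized response becomes optimal. Here at least $e^{2\epsilon}/4$ outputs are necessary. For every large $v$, we show that $O(e^{2\epsilon}\log^5v)$ outputs suffice for all $\epsilon\ge0.68\log v$, and for all $\epsilon\ge0.52\log v$ outside a set of vanishing measure. If also $e^\epsilon=o(v)$, we determine the cost to within $1+o(1)$ bits for $\epsilon\ge0.76\log v$, and show that the minimum number of outputs is $(1+o(1))e^{2\epsilon}$ for $\epsilon\ge0.87\log v$.

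## I. Introduction

Local differential privacy (LDP) lets a server learn about a population while each client reveals only a randomized report. The randomization costs accuracy, and for discrete distribution estimation this cost is known exactly: subset selection (SS) attains the optimal leading constant of the risk [2], [3]. An SS report is a subset of the input alphabet, so it can be very long.

Park, Nam and Lee [1] showed that the blocks of any block design with the right block size can replace the family of all subsets, with no change in risk. They also showed that a consistent scheme on $v$ symbols needs at least $v$ outputs, a bound met by symmetric designs. Such designs are rare. None of the required kind exists between projective planes, at $\epsilon\approx\frac12\log v$, and randomized response (RR), at $\epsilon\approx\log v$. Pan [6] later showed that $\binom v2+1$ outputs always suffice, and left a tight lower bound open. In bits, these two bounds differ by a factor of two.

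In this paper, we close this gap on most of the region between projective planes and RR. The cost of exact optimality there is about $2\epsilon\log_2e$ bits. It therefore *increases* as privacy weakens, reaches nearly $2\log_2v$ bits, and then drops to $\log_2v$ when RR becomes optimal.

The converse is a short covering argument. The main contribution is a matching construction, which works for every large $v$ and for block sizes polynomial in $v$. It superposes two transversal designs of *different* prime orders, weighted so that their errors on the leftover points cancel. What remains is a sum of small cliques. We cover these by random sampling followed by an exact correction.

Section II gives the model and earlier results, and Section III contains the bounds and the construction. Section IV discusses their scope, and Section V concludes. Two longer proofs are in the appendices.

## II. Problem Formulation

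### A. System model

We use the model of [1]. Each of $n$ clients holds an independent sample $X_i$ from an unknown distribution $P$ on $[v]=\{1,\dots,v\}$ and sends $Y_i\sim Q(\cdot|X_i)$. The mechanism $Q$ has $b$ outputs and satisfies $Q(y|x)\le e^\epsilon Q(y|x')$ for all $x,x',y$. Its communication cost is $b$, or $\log_2b$ bits. Other logarithms are natural, and $c,C$ denote positive absolute constants.

For $1\le u\le2$, the asymptotic risk of a scheme $(Q,\hat P_n)$ is
$$\lim_{n\to\infty}n^{u/2}\sup_P\mathbb E\|\hat P_n-P\|_u^u.$$
By [3], its optimal value is
$$M_{v,u,\epsilon}=vC_u\Big(1-\frac1v\Big)^u\kappa^{-u/2},\qquad \kappa=\max_{1\le k<v}\frac{(e^\epsilon-1)^2k(v-k)}{(ke^\epsilon+v-k)^2},\tag{1}$$
where $C_u$ is the $u$-th absolute moment of a standard Gaussian. A scheme attaining (1) is **exactly optimal**. Let $b^*(v,\epsilon)$ be the least number of outputs of a scheme that is exactly optimal for at least one $u\in[1,2]$. Our schemes will be exactly optimal for all such $u$ at once.

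Let $K^*$ be the set of maximizers in (1). Its elements are at distance less than 1 from $v/(e^\epsilon+1)$ [2]. By [1], $1\in K^*$ if and only if $e^\epsilon\ge\sqrt{(v-1)(v-2)/2}$, and then RR gives $b^*=v$. We therefore assume throughout that
$$e^\epsilon<\sqrt{(v-1)(v-2)/2}.\tag{2}$$
In statements about $b^*$ we put $k=\max K^*\ge2$, so that
$$\left|\frac{v/k}{e^\epsilon+1}-1\right|<\frac1k.\tag{3}$$

### B. Related works

Hadamard response [4] and projective geometry response [5] use few outputs, but are known to be exactly optimal only for special parameters [1]. Shared randomness lowers the cost of exact optimality [9], but lies outside our model.

Chai and Nayak [7] gave equality conditions for minimax linear unbiased estimation under squared loss. Gentle [8] deduced that an optimal mechanism whose matrix has just two distinct entries comes from a block design. Pan [6] allowed unequal weights on the outputs, as we do, and obtained the bound $\binom v2+1$. Theorem III.1 below follows this line of work, and we prove it for arbitrary estimators and all $u\in[1,2]$.

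The underlying combinatorial problem was studied in survey sampling by Wynn [10], who gave a Carathéodory bound, and by Foody and Hedayat [11]. Steiner systems solve it whenever they exist. Wilson's theorem [12] supplies them for fixed $k$ and large $v$ satisfying divisibility conditions. We need arbitrary $v$ and growing $k$.

We use two results on primes.

**Theorem II.1.**

1. (Baker, Harman and Pintz [14]) For all large $x$, the interval $[x-x^{0.525},x]$ contains a prime.
2. (A consequence of Jia's theorem [15]) For all but $O(Z/\log^2Z)$ positive integers $x\le Z$, the interval $[x,x+x^{0.06}]$ contains a prime.

## III. Main Results

### A. Preliminary: Weighted designs

**Definition 1.** Let $2\le k\le h$. A **weighted $(h,k)$-design** is a family of $k$-subsets of an $h$-set, called blocks, with positive weights such that the blocks containing any given pair of points have total weight 1. Let $\beta(h,k)$ be the least number of blocks in such a design.

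A design **with a hole** of size $s$ is defined in the same way, except that the pairs inside a fixed $s$-set have weight 0. The corresponding minimum is $\beta_s(h,k)$.

Equal weights on all $k$-subsets give a weighted design. Carathéodory's theorem for cones, applied to the vector of pair weights, then gives the first of the bounds
$$\beta(h,k)\le\binom h2,\qquad \beta_s(h,k)\le\binom h2\quad\text{if }h\ge(k+1)(s+1).\tag{4}$$
For the second, put equal weights on the blocks that meet the hole in one point, so that each pair with one point in the hole has weight 1. Each pair outside the hole then has weight $s(k-2)/(h-s-1)\le1$. Supply the remainder with blocks disjoint from the hole, and apply Carathéodory's theorem again.

**Theorem III.1.** Under (2),
$$\frac{e^{2\epsilon}}4\le\frac{v^2}{k^2}\le\frac{v(v-1)}{k(k-1)}\le b^*(v,\epsilon)\le\beta(v,k).$$
If $K^*=\{k\}$, then $b^*(v,\epsilon)=\beta(v,k)$.

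The proof is in Appendix A. The scheme attached to a weighted design reports a block $B$ with probability proportional to its weight, multiplied by $e^\epsilon$ if $B$ contains the input. The server uses the unbiased estimator of SS.

### B. The cost of exact optimality

Our main theorem shows that the lower bound is nearly attained.

**Theorem III.2.** Assume (2).

1. Suppose that the consecutive primes $q_1\le v/k<q_2$ satisfy
$$q_2-q_1\le\frac{v}{4k^2}.\tag{5}$$
Then $b^*(v,\epsilon)\le Ce^{2\epsilon}\log^5v$. For every large $v$, condition (5) holds for all $\epsilon\ge0.68\log v$, and for all $\epsilon\ge0.52\log v$ outside a set of Lebesgue measure $O(1/\log v)$.
2. If $v\to\infty$ and $v^{0.76}\le e^\epsilon=o(v)$, then
$$(1-o(1))e^{2\epsilon}\le b^*(v,\epsilon)\le(2+o(1))e^{2\epsilon}.$$
3. If $v\to\infty$ and $v^{0.87}\le e^\epsilon=o(v)$, then $b^*(v,\epsilon)=(1+o(1))e^{2\epsilon}$.

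The next three subsections prove this theorem.

### C. A construction from two transversal designs

For a prime $q\ge k$, the **transversal design** of order $q$ has $k$ groups $\{i\}\times\mathbb F_q$ and $q^2$ lines
$$\{(i,\xi+i\eta):i\in[k]\},\qquad \xi,\eta\in\mathbb F_q.$$
Each point lies on $q$ lines, and two points in different groups lie on exactly one common line. If $v=kq$, it remains only to place a design on each group, which is a classical construction [13]. The following proposition handles other values of $v$.

**Proposition III.3.** Let $q_1<q_2$ be primes with $kq_1\le v\le kq_2$, and put
$$v_2=(k-1)(q_2-q_1),\qquad v_3=v-(k-1)q_2.$$
If $k\le v_2\le q_1$ and $v_3\ge k$, then
$$\beta(v,k)\le\sum_{j=1}^2\big[q_j(q_j+v_3)+(k-1)\beta(q_j,k)\big]+\beta(v_2,k)+\beta(v_3,k)+\beta(v_2+v_3,k).\tag{6}$$
If $v_3\ge(k+1)(s+1)$, the same bound holds for $\beta_s(v,k)$, with $\beta_s$ in the last two terms.

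*Proof.* Partition $[v]$ into sets $V_1,V_2,V_3$ of sizes $(k-1)q_1$, $v_2$ and $v_3$. Let
$$\mu_1=\frac{q_1-v_2}{v_3},\qquad\mu_2=\frac{q_2}{v_3}.$$
The hypotheses give $0\le\mu_1\le1\le\mu_2$. Hence some $\gamma\in[0,1]$ satisfies
$$\gamma\mu_1+(1-\gamma)\mu_2=1.\tag{7}$$

We use two operations. A *clique of weight $w$* on a set is a smallest weighted design on that set, with all weights multiplied by $w$.

To *spread* $a$ points of the last group of a transversal design over $V_3$, choose a nonnegative $a\times v_3$ matrix $(p_{zx})$ with row sums 1, column sums $a/v_3$, and at most $a+v_3$ positive entries. The overlap lengths of the partitions of $[0,a]$ into $a$ and into $v_3$ equal intervals form such a matrix. Replace each line through a spread point $z$ by one copy for each $x$ with $p_{zx}>0$. In that copy $x$ replaces $z$, and the weight is multiplied by $p_{zx}$. The design then has at most $q(q+v_3)$ blocks.

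*First family.* Take the transversal design of order $q_1$, with line weight $\gamma$. Let its first $k-1$ groups partition $V_1$, and put a clique of weight $\gamma$ on each. Identify $v_2$ points of the last group with $V_2$, and spread the other $q_1-v_2$ over $V_3$.

*Second family.* Take the transversal design of order $q_2$, with line weight $1-\gamma$. Let its first $k-1$ groups partition $V_1\cup V_2$, and put a clique of weight $1-\gamma$ on each. Spread the whole last group over $V_3$.

Finally, add the three cliques shown below. The table lists the weight received by each type of pair.

| | $V_1V_1$, $V_1V_2$ | $V_1V_3$ | $V_2V_2$ | $V_2V_3$ | $V_3V_3$ |
|---|---|---|---|---|---|
| First family | $\gamma$ | $\gamma\mu_1$ | 0 | 0 | 0 |
| Second family | $1-\gamma$ | $(1-\gamma)\mu_2$ | $1-\gamma$ | $(1-\gamma)\mu_2$ | 0 |
| Clique on $V_2\cup V_3$ | 0 | 0 | $\gamma\mu_1$ | $\gamma\mu_1$ | $\gamma\mu_1$ |
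| Clique on $V_2$ | 0 | 0 | $\gamma(1-\mu_1)$ | 0 | 0 |
| Clique on $V_3$ | 0 | 0 | 0 | 0 | $1-\gamma\mu_1$ |

All weights are nonnegative, and by (7) each column sums to 1. Counting blocks gives (6). Pairs inside $V_3$ are covered only by the cliques on $V_3$ and $V_2\cup V_3$. Giving these two cliques a common hole inside $V_3$ proves the last claim. ∎

### D. Covering the groups

The bound (6) involves about $2k$ cliques, each on about $v/k$ points. They contain only an $O(1/k)$ fraction of all pairs, so we can afford to cover them a factor $k$ less efficiently. Bound (4) loses a factor $k^2$, which is too much. The following bound is proved in Appendix B.

**Proposition III.4.** If $k\ge2$ and $h\ge2k$, then $\beta(h,k)\le C(h^2/k)\log^5h$.

*Proof of Theorem III.2, part 1.* Write $m=v/k$. Condition (5) says that $q_2-q_1\le m/(4k)$. It implies $m\ge4k$ and $q_1\ge7m/8>2k$, so $q_2-q_1\ge2$. Therefore
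$$k\le v_2\le m/4\le q_1,\qquad v_3=m-(k-1)(q_2-m)\in[3m/4,m].$$
Apply (6), using Proposition III.4 for $\beta(q_j,k)$ and (4) for the last three terms. This gives $\beta(v,k)=O(m^2\log^5v)$, and $m=O(e^\epsilon)$ by (3).

If $\epsilon\ge0.68\log v$, then $k=O(v^{0.32})$ and $m^{0.475}=\Omega(v^{0.323})$. Theorem II.1 gives $q_2-q_1\le(2m)^{0.525}\le m/(4k)$ for large $v$.

For $0.52\log v\le\epsilon\le0.68\log v$, cover the possible values of $m$ by $O(\log v)$ intervals $[Z,2Z]$ with $v^{0.52}/2\le Z\le2v^{0.68}$. Fix one, and put $H=Z^2/(4v)$. For large $v$ we have $Z^{0.07}\le H\le Z$.

If (5) fails for some $v/k\in[Z,2Z]$, then $v/k$ is an endpoint of a prime-free open interval of length $H/2$. This interval contains at least $H/4$ of the exceptional integers of Theorem II.1, part 2. Distinct points $v/k$ in $[Z,2Z]$ are at least $Z^2/v=4H$ apart, so these intervals are disjoint. The number of failing $k$ is thus
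$$O\Big(\frac{Z}{H\log^2v}\Big)=O\Big(\frac{v}{Z\log^2v}\Big).$$
By (3), each $k$ arises from a set of $\epsilon$ of measure $O(1/k)=O(Z/v)$. Summing over the intervals $[Z,2Z]$ gives total measure $O(1/\log v)$. ∎

### E. Sharper bounds by recursion

Applying Proposition III.3 inside the groups removes the logarithmic factor.

**Lemma III.5.** Let $k\to\infty$, $h\ge k^{3.11}$ and $m=h/k$, and let $s\ge0$ satisfy $ks=o(m)$. Put $\bar\beta=\max\{\beta(h',k):m/2\le h'\le2m\}$. Then
$$\beta(h,k)\le(2+o(1))m^2+2k\bar\beta,\tag{8}$$
$$\beta_s(h,k)=o(h^2/k).\tag{9}$$

*Proof.* Since $m\ge k^{2.11}$, we have $km^{0.525}=o(m)$. Let $q_1$ be the largest prime at most $m$, and put $s_1=h-kq_1$. Let $q_2$ be the largest prime at most
$$\frac{h-s_1-(k+1)(s+1)}{k-1}.$$
Use the notation of Proposition III.3 with $v=h$. By Theorem II.1,
$$s_1+(k+1)(s+1)\le v_3=o(m).$$
Hence $v_2=q_1+s_1-v_3\le q_1$, and each of $q_1,q_2,v_2,v_2+v_3$ is $(1+o(1))m$. Also $kq_2=h-v_3+q_2\ge h$. So the proposition applies, and bounding $\beta(v_3,k)$ by (4) gives (8).

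Bounding both terms with holes by (4) gives $\beta_s(h,k)\le3m^2+2k\bar\beta$ for large $k$. Since $h^2/k=km^2$, it remains to show that $\bar\beta=o(m^2)$. If $k\ge\log^6h$, this follows from Proposition III.4. Otherwise every $h'\ge m/2$ exceeds $k^{3.11}$ for large $h$. Then (8), applied to $h'$ and combined with (4), gives $\bar\beta=O(m^2/k)$. ∎

*Proof of Theorem III.2, parts 2 and 3.* Here $k\to\infty$, and $m=v/k=(1+o(1))e^\epsilon$ by (3). The lower bounds follow from Theorem III.1.

In part 2, $k=O(v^{0.24})$, so $m/2\ge k^{3.11}$ for large $v$. Apply (8) with $h=v$. By (9) with $s=0$, we have $\bar\beta=o(m^2/k)$. Thus $\beta(v,k)\le(2+o(1))m^2$.

In part 3, let $q$ be the largest prime at most $m$, and put $s=v-kq\le km^{0.525}$. Place a transversal design of order $q$ on $kq$ points, and let $S$ be the set of the other $s$ points. On the union of each group with $S$, place a weighted design, using $S$ as a hole for every group but one. This gives
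$$\beta(v,k)\le q^2+\beta(q+s,k)+(k-1)\beta_s(q+s,k).$$
Since $k=O(v^{0.13})$ and $m^{0.475}=\Omega(v^{0.41})$, we have $k^2s=o(m)$. So (9) applies with $h=q+s$, and the right side is at most $(1+o(1))m^2$. ∎

## IV. Discussions

### A. Comparison with block design schemes

An unweighted design satisfies $bk(k-1)=\lambda v(v-1)$ for an integer $\lambda$. A block design scheme of [1] therefore has
$$b\ge\frac{v(v-1)}{\gcd(v(v-1),k(k-1))}.\tag{10}$$
The mean of $\gcd(v(v-1),j)$ over $1\le j\le K$ is at most the number of divisors of $v(v-1)$, which is $v^{o(1)}$. By Markov's inequality, the right side of (10) is $v^{2-o(1)}$ for all but $2K/\log v$ block sizes $k\in[2,K]$. At the remaining block sizes, wherever Theorem III.2 applies, it saves a factor $k^2v^{-o(1)}$ over every such scheme.

**Example 1.** Let $v=10007$ and $e^\epsilon=1000$, so that $K^*=\{10\}$. By (10), an exactly optimal block design scheme needs at least $\binom v2$ outputs, or 25.6 bits.

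Take $q_1=991$ and $q_2=1091$, so that $v_2=900$ and $v_3=188$. Both primes are $1$ modulo 10. The affine images of the multiplicative subgroup of order 10 give $\beta(q_j,10)\le q_j(q_j-1)/10$. Then (6) and (4) give an exactly optimal scheme with at most $5{,}530{,}486$ outputs, or 22.4 bits. The lower bound is 20.1 bits.

### B. The remaining range

For $e^\epsilon$ below about $\sqrt v$, the bound $b\ge v$ is stronger than Theorem III.1, so the $e^{2\epsilon}$ law cannot extend to exponents below $1/2$. Between exponents $1/2$ and $0.68$, the only obstacle in our proof is (5). If prime gaps near $x$ are $x^{o(1)}$, as is conjectured, then part 1 of Theorem III.2 covers every $\epsilon\ge(\frac12+\delta)\log v$, for fixed $\delta>0$ and large $v$. We have not proved this unconditionally.

The lower bound concerns exact optimality only. A constant-factor loss in risk allows $O(v)$ outputs [4].

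## V. Conclusion

At low privacy, and below the RR threshold, exact optimality requires polynomially more than the $v$ outputs that suffice for consistency. We matched the lower bound of order $e^{2\epsilon}$ up to a polylogarithmic factor for all $\epsilon\ge0.68\log v$ and for most $\epsilon\ge0.52\log v$. For $v^{0.87}\le e^\epsilon=o(v)$, we also found the leading constant.

## Appendix A: Proof of Theorem III.1

The first inequality follows from (3), and the second from $k\le v$.

*Achievability.* In a weighted $(v,k)$-design, each point has weight $r=(v-1)/(k-1)$, and the total weight is $vr/k$. Let $Q(B|x)=\alpha w_Be^\epsilon$ if $x\in B$ and $Q(B|x)=\alpha w_B$ otherwise, where $1/\alpha=r(e^\epsilon-1)+vr/k$. This is an $\epsilon$-LDP mechanism.

The report contains $x$ with probability $\alpha re^\epsilon$ if the input is $x$, and $\alpha(e^\epsilon+r-1)$ otherwise. These numbers depend only on $(v,k,\epsilon)$, and SS is the case of equal weights on all $k$-sets. The SS estimate of $P_x$ depends only on the number of reports containing $x$, so it has the same law under $Q$ as under SS. This is marginal equivalence in the sense of [1], and it gives the same risk for every $u$.

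*Converse.* Let $(Q,\hat P_n)$ be exactly optimal for some $u\in[1,2]$, and discard outputs that never occur. Put
$$\pi_y=\frac1v\sum_xQ(y|x),\qquad s_y=\Big(\frac{Q(y|x)}{\pi_y}-1\Big)_{x\in[v]},\qquad J=\sum_y\pi_ys_ys_y^T.$$
Then $J\mathbf1=0$, and the restriction of $J$ to $\mathbf1^\perp$ is the Fisher information at the uniform distribution. This restriction is nonsingular, since otherwise two input distributions would have the same output law.

Let $\theta=e^\epsilon-1$. By privacy, each vector $Q(y|\cdot)$ is a nonnegative combination of the vectors $\mathbf1+\theta\mathbf1_B$, $B\subseteq[v]$. Hence $s_y$ is a convex combination of the vectors
$$s^B=\frac{v\theta}{v+\theta|B|}\Big(\mathbf1_B-\frac{|B|}v\mathbf1\Big).$$
These satisfy $\|s^B\|_2^2\le v\kappa$, with equality exactly when $|B|\in K^*$. Thus $\operatorname{tr}J\le v\kappa$.

The local asymptotic minimax theorem [16, Theorem 8.11] bounds the asymptotic risk of any estimator below by the expected loss of $\mathcal N(0,J^+)$, where $J^+$ is the pseudoinverse. Cauchy–Schwarz, applied to $e_x-\mathbf1/v$, gives $J^+_{xx}J_{xx}\ge(1-1/v)^2$. Together with Jensen's inequality, this yields
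$$M_{v,u,\epsilon}\ge C_u\sum_x(J^+_{xx})^{u/2}\ge C_u\Big(1-\frac1v\Big)^u\sum_xJ_{xx}^{-u/2}\ge vC_u\Big(1-\frac1v\Big)^u\Big(\frac{\operatorname{tr}J}v\Big)^{-u/2}\ge M_{v,u,\epsilon}.$$

All these inequalities are therefore equalities. Each $e_x-\mathbf1/v$ is an eigenvector of $J$, and the $J_{xx}$ are equal, so $J$ is a multiple of $I-\mathbf1\mathbf1^T/v$. By strict convexity of the squared norm, $Q(y|\cdot)=t_y(\mathbf1+\theta\mathbf1_{B_y})$ for some $t_y>0$ and some $B_y$ with $|B_y|\in K^*$.

Give $B_y$ the weight $w_y=t_y^2/\pi_y$. Let $\lambda_{xx'}$ be the total weight of the sets containing both $x$ and $x'$. Then
$$1+J_{xx'}=\sum_y\frac{Q(y|x)Q(y|x')}{\pi_y}=\sum_yw_y+\theta(\lambda_{xx}+\lambda_{x'x'})+\theta^2\lambda_{xx'}.$$
The case $x=x'$ shows that $\lambda_{xx}$ is constant. Hence $\lambda_{xx'}$ is constant over $x\ne x'$, and it is positive because $1\notin K^*$.

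The sets $B_y$ thus cover every pair, which gives $b\binom k2\ge\binom v2$. If $K^*=\{k\}$, they form a weighted design after rescaling, so $b\ge\beta(v,k)$. ∎

## Appendix B: Proof of Proposition III.4

We first approximate a design to high precision, and then remove the error with blocks reserved in advance. This plan follows the absorption method for designs [19]. The repeated sampling is a form of the approximate Carathéodory argument [20], and the sine transform below is the device of Krivine [18].

By (4), we may assume that $h$ is large. Take $\mathbb Z_h$ as the point set and put $\rho=k/h$. Let $\mathcal E$ be the space of real symmetric circulant matrices with zero diagonal and zero row sums. Equip it with the norm
$$N(F)=\max\{\|F\|_{\max},\sqrt\rho\,\|F\|\},$$
where $\|\cdot\|_{\max}$ is the largest absolute entry and $\|\cdot\|$ is the operator norm.

For a $k$-set $D$, let $r_D(t)=|\{(x,y)\in D^2:x-y=t\}|$. Define $F_D\in\mathcal E$ by
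$$F_D(x,y)=\frac{h-1}{k(k-1)}\,r_D(x-y)-1\qquad(x\ne y).$$
Exactly $r_D(x-y)$ of the $h$ translates of $D$ contain $\{x,y\}$. So if $\sum_Dw_DF_D=0$ with positive weights, the translates form a weighted design after rescaling. It suffices to find such a relation among $O(\rho^{-1}\log^5h)$ sets.

### 1) Halving an error

We use the following consequence of Tropp's theorem on random principal submatrices [17, Theorem 1.1]. Let $F$ be a symmetric $h\times h$ matrix with zero diagonal, and let $W$ contain each index independently with probability $\delta$. For $p\ge2\log h$, the principal submatrix $F[W]$ satisfies
$$\big(\mathbb E\|F[W]\|^p\big)^{1/p}\le C\big(p\|F\|_{\max}+\sqrt{\delta p}\,\|F\|+\delta\|F\|\big).\tag{11}$$

**Lemma B.1.** There are $\tau=c/\log h$ and $T=O(\rho^{-1}\log^3h)$ with the following property. For every $F\in\mathcal E$ with $N(F)\le\tau$, some $k$-sets $D_1,\dots,D_T$ satisfy
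$$N\Big(F-\frac1T\sum_{l=1}^TF_{D_l}\Big)\le\frac\tau2.$$

*Proof.* We construct a random set $D$ with $\mathbb EF_D$ close to $F$, and sample it $T$ times.

*The random set.* Choose $2k$ distinct points $x_i^\pm$, $i\in[k]$, uniformly at random. Let $W$ be their set, and put $z_i=e_{x_i^+}-e_{x_i^-}$. Define a $k\times k$ matrix $\Lambda$ with zero diagonal by
$$\Lambda_{ij}=\frac{h-3}{h-1}\,z_i^TFz_j\qquad(i\ne j).$$

Call the choice *good* if $\|F[W]\|\le1/16$. Apply (11) with $\delta=2\rho$ and $p=4\log h$. For small $c$, Markov's inequality bounds the failure probability by $h^{-4}$ under independent selection. That selection has at least $2k$ points with probability at least $1/2$, and $\|F[W]\|$ is monotone in $W$. So our choice is good with probability at least $1-2h^{-4}$.

For a good choice, $\|\Lambda\|\le4\|F[W]\|\le1/4$. Put $\Sigma=I+\sin[\pi\Lambda/2]$, with the sine taken entrywise. The operator norm is submultiplicative under entrywise products, so
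$$\|\Sigma-I\|\le\sinh(\pi/8)<1/2.$$
For any other choice, put $\Sigma=I$. Draw $g\sim\mathcal N(0,\Sigma)$, let $\sigma_i=\operatorname{sign}g_i$, and set $D=\{x_i^{\sigma_i}:i\in[k]\}$. Then
$$\mathbf1_D=\frac12\Big(\mathbf1_W+\sum_i\sigma_iz_i\Big).\tag{12}$$

*Its mean.* Given the points, the signs have mean zero. For a good choice and $i\ne j$,
$$\mathbb E\sigma_i\sigma_j=\frac2\pi\arcsin\Sigma_{ij}=\Lambda_{ij}.$$
Independent signs would make $D$ a uniform $k$-set. So, with $\lambda=k(k-1)/(h(h-1))$ and $x\ne y$,
$$\Pr(x,y\in D)=\lambda+\frac14\,\mathbb E\Big[1_{\rm good}\sum_{i\ne j}\Lambda_{ij}z_i(x)z_j(y)\Big].\tag{13}$$

Condition on $x_i^+=x$ and $x_j^+=y$. Since $F$ has zero diagonal and zero row sums, the mean of $z_i^TFz_j$ is
$$F(x,y)\Big(1+\frac2{h-2}+\frac2{(h-2)(h-3)}\Big)=\frac{h-1}{h-3}F(x,y).$$
The four placements of $x$ in pair $i$ and $y$ in pair $j$ contribute equally to (13) once the indicator is removed. Its last term would then be exactly $\lambda F(x,y)$.

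The sum in (13) has at most one nonzero term, of absolute value at most 4. The indicator therefore changes (13) by at most $2h^{-4}$. As $\lambda\ge2h^{-2}$, we get $\|\mathbb EF_D-F\|_{\max}\le h^{-2}$, and hence
$$N(\mathbb EF_D-F)\le1/h\le\tau/4.$$

*Concentration of entries.* For $x\ne y$, the variable $F_D(x,y)+1$ lies in $[0,2/\rho]$ and has mean at most 2. By Bernstein's inequality, the average of $T$ independent copies deviates from its mean by more than $\tau/4$ with probability at most $2e^{-c'T\rho\tau^2}$, for an absolute $c'>0$.

*Concentration of eigenvalues.* All matrices in $\mathcal E$ are diagonalized by the characters of $\mathbb Z_h$, with eigenvalue 0 at the trivial character. At a nontrivial character $\chi$, the eigenvalue of $F_D$ is
$$1+\frac{h-1}{k-1}\Big(\frac{|\hat D(\chi)|^2}k-1\Big),\qquad\hat D(\chi)=\sum_{x\in D}\chi(x).$$

We check that $|\hat D(\chi)|$ has subgaussian norm $O(\sqrt k)$. Let $f$ be the real or imaginary part of $\chi$. By (12),
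$$\sum_{x\in D}f(x)=\frac12\sum_{x\in W}f(x)+\sum_ia_i\sigma_i,\qquad |a_i|\le1.$$
The first sum is controlled by Hoeffding's inequality for sampling without replacement.

For the second, fix the points and write $g=(g'+g'')/\sqrt2$, where $g'\sim\mathcal N(0,I)$ and $g''\sim\mathcal N(0,2\Sigma-I)$ are independent. Given $g''$, the signs are independent with means $2\Phi(g_i'')-1$, where $\Phi$ is the Gaussian distribution function. Hoeffding's inequality controls the deviation of $\sum_ia_i\sigma_i$ from its conditional mean. That mean is a centered $\sqrt k$-Lipschitz function of $g''$, and $2\Sigma-I\preceq2I$, so Gaussian concentration controls it too.

Each centered eigenvalue of $\sqrt\rho F_D$ thus has subexponential norm $O(\rho^{-1/2})$. Bernstein's inequality again gives a failure probability of at most $2e^{-c'T\rho\tau^2}$. A union bound over at most $h$ distinct entries and $h$ eigenvalues completes the proof. ∎

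### 2) Blocks for exact correction

Let $d_x=e_x-e_{x+1}$, and for $2\le t\le h/2$ put
$$\Gamma_t=\sum_{x\in\mathbb Z_h}\big(d_xd_{x+t}^T+d_{x+t}d_x^T\big)\in\mathcal E.$$

**Lemma B.2.** Every integer matrix $G\in\mathcal E$ equals $\sum_tc_t\Gamma_t$ with $2c_t\in\mathbb Z$ and $|c_t|\le h^2\|G\|_{\max}$.

*Proof.* For $0\le t\le h$, let $S(t)=\sum_{1\le x<y\le t}G(x,y)$. The zero row sums give $S(h-t)=S(t)$. So $S$ is an even function on $\mathbb Z_h$ that vanishes at $0,\pm1$, and
$$S(t+1)-2S(t)+S(t-1)=G(0,t).$$
Row 0 of $\Gamma_t$ is minus the second difference of $e_t+e_{-t}$. We may therefore take $c_t=-S(t)$, halved when $t=h/2$. ∎

Say that $t\in[2,h/2]$ has *level* $i$ if $2^i\le t<2^{i+1}$, and let $L$ be the top level. Split each level into sets $\mathcal I$ of at most $k-1$ integers of equal parity. This can be done with $O(\rho^{-1}+\log h)$ sets in all.

For each $\mathcal I$, the pairs $\{t,t+1\}$ with $t\in\mathcal I\cup\{0\}$ are disjoint. Since $h\ge2k$, we can fix $k-1-|\mathcal I|$ further points outside them. Let $o_{\mathcal I}$ be the vector equal to 1 on these points, $1/2$ on the pairs, and 0 elsewhere. For $\sigma\in\{\pm1\}^{\mathcal I}$, the vectors
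$$o_{\mathcal I}\pm\frac12\Big(d_0+\sum_{t\in\mathcal I}\sigma_td_t\Big)$$
are the indicators of two $k$-sets $D^\pm=D^\pm(\mathcal I,\sigma)$.

Let $G_D=k(k-1)F_D$, which is an integer matrix. When we add the outer products of the two indicators, their cross terms with $o_{\mathcal I}$ cancel. Summing over translates gives
$$G_{D^+}+G_{D^-}=E_{\mathcal I}+\frac{h-1}2\Big(\sum_{t\in\mathcal I}\sigma_t\Gamma_t+\sum_{\substack{t,t'\in\mathcal I\\t<t'}}\sigma_t\sigma_{t'}\Gamma_{t'-t}\Big),\tag{14}$$
where $E_{\mathcal I}\in\mathcal E$ does not depend on $\sigma$. The matrix $2E_{\mathcal I}$ is integral, and averaging over $\sigma$ shows that $N(E_{\mathcal I})\le h^{O(1)}$. The key property is that each difference $t'-t$ in (14) is at least 2 and has a lower level than $\mathcal I$.

### 3) Completing the design

*Reserved weights.* Put
$$A=4(h-1)k(k-1)T,\qquad\Omega_i=Ah^{L-i+2}.$$
Write $\Omega_i$ as a sum of $O(\log^2h)$ positive integers $\omega_{ij}$ whose subset sums take every value from 0 to $\Omega_i$. Successive powers of two and one remainder will do. The sums $\sum_j\pm\omega_{ij}$ are then exactly the even integers in $[-\Omega_i,\Omega_i]$.

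For each set $\mathcal I$ of level $i$ and each $j$, reserve the two sets $D^\pm(\mathcal I,\sigma^{\mathcal I,j})$, each with weight $\omega_{ij}$. The signs will be chosen last. By (14), the part of their contribution that does not depend on the signs is
$$E=\sum_{\mathcal I}\Omega_{\operatorname{level}(\mathcal I)}E_{\mathcal I},\qquad N(E)\le h^{O(\log h)}.$$

*Approximation.* Choose an integer $\nu=O(\log^2h)$ such that $F^{(0)}=-2^{-\nu}E/A$ has norm at most $\tau$. For $0\le j<\nu$, apply Lemma B.1 to $F^{(j)}$, obtaining sets $D_{j,1},\dots,D_{j,T}$, and put
$$F^{(j+1)}=2\Big(F^{(j)}-\frac1T\sum_lF_{D_{j,l}}\Big).$$
Then $N(F^{(j)})\le\tau$ for every $j$. Give $D_{j,l}$ the weight $4(h-1)2^{\nu-j}$. Telescoping yields
$$E+\sum_{j,l}4(h-1)2^{\nu-j}G_{D_{j,l}}=-AF^{(\nu)}.$$
The left side is $2(h-1)$ times an integer matrix, and the right side has entries of absolute value at most $A$. By Lemma B.2, this matrix equals
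$$\frac{h-1}2\sum_ta_t\Gamma_t,\qquad a_t\in2\mathbb Z,\quad|a_t|\le4hA.$$

*Exact correction.* Treat the levels in the order $L,L-1,\dots,1$, updating the coefficients $a_t$ as signs are chosen. Suppose that, on reaching level $i$, all coefficients are even and those of level $i$ have absolute value at most $\Omega_i$. For each $\mathcal I$ of this level and each $t\in\mathcal I$, choose the signs so that
$$\sum_j\omega_{ij}\sigma_t^{\mathcal I,j}=-a_t.$$
By (14), this cancels level $i$ and leaves higher levels unchanged. Each pair $t<t'$ in $\mathcal I$ changes $a_{t'-t}$ by an even integer of absolute value at most $\Omega_i$.

It remains to check the size hypothesis. At level $L$ it holds because $4hA\le Ah^2$. A given difference arises from at most $h/2$ pairs in all. So on reaching a level $i<L$, its coefficients have absolute value at most
$$4hA+\frac h2\,\Omega_{i+1}\le\Omega_i.$$

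At the end, all coefficients vanish. We have obtained a relation $\sum_Dw_DG_D=0$ with positive weights on at most
$$\nu T+O\big((\rho^{-1}+\log h)\log^2h\big)=O(\rho^{-1}\log^5h)$$
sets. Their translates give the required design. ∎
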